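# Exact Conditions for Universal Consistency of Nearest Neighbor Occurrence/Exposure Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract** A hazard rate depending on a time-varying marker in $\mathbb R^d$ is estimated from $n$ independent identically distributed individuals. Events are divided by time at risk in the smallest ball that holds a total time at risk of at least $k_n$. We determine the sequences $k_n$ for which the exposure-weighted $L_1$ error tends to zero, in probability or almost surely, in all models with a finite expected number of events and with follow-up stochastically bounded by a given distribution of finite mean. No smoothness, design density or positivity is assumed. For bounded follow-up, convergence in probability is equivalent to $k_n\to\infty$ and $k_n/n\to0$, and almost sure convergence has the additional threshold $\log\log n$. No estimator is consistent for all follow-up distributions of finite mean. If observation is switched on and off predictably, using the past of the whole sample, the error integrated over the observed exposure is almost surely $o(n)$, provided $k_n/\log n\to\infty$ and $k_n/n\to0$.

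**Keywords** hazard rate · nearest neighbor bandwidth · universal consistency · time-dependent covariates · left-truncation · right-censoring

**Mathematics Subject Classification** 62G05 · 62G20 · 62N02 · 60G57

## 1 Introduction

The most elementary estimate of a hazard rate is the number of events divided by the time at risk. This ratio accommodates left-truncation, right-censoring and interrupted follow-up, because each of them removes events and time at risk together. If the hazard varies with time or with covariates, the ratio must be formed locally.

Nearest neighbor bandwidths for hazard rates were studied by Tanner (1983) and, in a general form, by Weißbach (2006). Poniatowski and Weißbach (n.d.) seek one strong consistency theory for many data generations, by means of ratios of delta sequences. They work on a compact interval, with a Lipschitz hazard and an at-risk probability bounded away from zero. For time-dependent covariates, McKeague and Utikal (1990), Nielsen and Linton (1995), Comte et al (2011) and Lee et al (2021) assume regularity of the hazard, of the design, or of both. Jacob and Oliveira (1997) treat kernel ratios of random measures with deterministic bandwidths, also under regularity conditions.

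In regression such assumptions are unnecessary. Stone (1977) showed that the $k_n$-nearest neighbor estimate is consistent for every distribution with integrable response if $k_n\to\infty$ and $k_n/n\to0$. For bounded responses the same conditions give almost sure $L_1$ convergence (Devroye et al 1994). Devroye (1982) studied the conditions for pointwise convergence. Local averaging was carried over to censored data by Beran (1981) and Kohler et al (2002), for time-constant covariates, with the conditional survival function or the conditional mean as the target. We know of no corresponding theorem for the hazard rate with time-dependent covariates.

This paper proves such a theorem and finds its exact conditions. They differ from those of regression, where each response brings one unit to the denominator. An event may bring almost no exposure, while a single individual may bring a great deal.

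Our main result, Theorem 2, characterizes weak and strong $L_1$ consistency over all models with a given stochastic bound on follow-up. The two conditions differ even for bounded follow-up and at most one event per individual. Theorem 1 is the pointwise counterpart for bounded follow-up and a bounded number of events. Theorem 3 shows that two customary windows fail and that every estimator needs some restriction on follow-up. Section 5 covers observation schemes that depend on the whole sample, and estimation of a multi-state process in total variation. We use the uniform kernel throughout and claim no rates.

## 2 Model and Notation

An individual is described by a counting process $\mathcal N(t)$, $t\ge0$, with intensity
$$Y(t)\,\alpha(Z(t)),\tag{1}$$
see Andersen et al (1993). The at-risk indicator $Y(t)\in\{0,1\}$ and the marker $Z(t)\in\mathbb R^d$ are predictable. The marker may contain time, durations, and internal or external covariates. The hazard $\alpha:\mathbb R^d\to[0,\infty)$ is Borel measurable. The occurrence and exposure measures are
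$$N(A)=\int_0^\infty\mathbf 1_{\{Z(t)\in A\}}\,d\mathcal N(t),\qquad M(A)=\int_0^\infty\mathbf 1_{\{Z(t)\in A\}}Y(t)\,dt .$$
We write $|V|=V(\mathbb R^d)$ for a measure $V$. Thus $|M|$ is the follow-up time.

More generally, a *model* is the law of any pair $(N,M)$ of random finite measures on $\mathbb R^d$ with the following properties.

(M1) The mean measures $\nu=EN$ and $\mu=EM$ are finite.

(M2) $d\nu=\alpha\,d\mu$ for a Borel function $\alpha:\mathbb R^d\to[0,\infty)$.

Under (1), property (M2) is automatic. The measure $\mu$ may be discrete or singular.

Let $(N^i,M^i)$ be independent copies of $(N,M)$, and put $N_n=\sum_{i\le n}N^i$ and $M_n=\sum_{i\le n}M^i$. Let $B(x,r)$ be the closed Euclidean ball, with $B(x,\infty)=\mathbb R^d$. For $p>0$ define
$$R_{n,p}(x)=\inf\{r\ge0:M_n(B(x,r))\ge np\},\qquad B_{n,p}(x)=B(x,R_{n,p}(x)),$$
$$\alpha_{n,p}(x)=\frac{N_n(B_{n,p}(x))}{np\vee M_n(B_{n,p}(x))}.\tag{2}$$
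The maximum in the denominator matters only if $R_{n,p}(x)=\infty$. The radius is a multivariate form of the general bandwidth of Weißbach (2006), with exposure as the smoother. It is evaluated at $x$ rather than at the events.

We fix a deterministic sequence $p_n>0$, not necessarily monotone, so that $k_n=np_n$. Write
$$\alpha_n=\alpha_{n,p_n},\qquad \underline p_j=\min\{p_n:2^j\le n<2^{j+1}\}.$$

All counterexamples will be *exponential regression models*. In these, $X$ is a real covariate, placed on the first axis of $\mathbb R^d$, and $C$ is a censoring time. Given $(X,C)$, the lifetime $T$ is exponential with rate $\alpha(X)$, and $T=\infty$ if the rate is zero. Then $N=\mathbf 1_{\{T\le C\}}\delta_X$ and $M=(T\wedge C)\delta_X$.

## 3 Locally consistent estimator

Consider the following conditions.

(L1) $p_n\to0$.

(L2) $\sum_j\exp(-\varepsilon2^j\underline p_j)<\infty$ for every $\varepsilon>0$.

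**Theorem 1** *Conditions (L1) and (L2) hold if and only if, in every model with $|N|+|M|$ bounded, $\alpha_n(x)\to\alpha(x)$ almost surely for $\mu$-almost every $x$.*

Condition (L2) holds if $np_n/\log\log n\to\infty$, and fails if $np_n=O(\log\log n)$. Locally, therefore, the threshold is the one familiar from regression. The proof is in Sections A.3 and A.5.

## 4 Globally consistent estimator

We measure the global error by
$$\|\alpha_n-\alpha\|=\int|\alpha_n-\alpha|\,d\mu .$$
This is the expected integrated absolute error of the fitted intensity along the follow-up of a new individual.

Let $Q$ be a distribution on $(0,\infty)$ with finite mean. Let $\mathcal P(Q)$ be the class of all models with $P(|M|>s)\le Q((s,\infty))$ for every $s$. Define
$$q(u)=\inf\{s:Q((s,\infty))\le u\}\quad(0<u<1),\qquad \Phi(u)=\int_0^uq(w)\,dw\quad(0\le u\le1).$$
The function $\Phi$ is continuous, concave and strictly increasing. We put $\Phi^{-1}(u)=\infty$ for $u>\Phi(1)$. By convexity,
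$$\Phi^{-1}(tu)\ge t\,\Phi^{-1}(u)\qquad(t\ge1).\tag{3}$$

The conditions are as follows.

(G1) $p_n\to0$ and $np_n\to\infty$.

(G2) $\Phi(1/n)=O(p_n)$.

(G3) $\sum_j\exp\{-2^j\,\Phi^{-1}(L\underline p_j)\}<\infty$ for some $0<L<\infty$.

**Theorem 2** *Let $d\ge1$, and let $Q$ have finite mean.*

*(a) $\|\alpha_n-\alpha\|\to0$ in probability for every model in $\mathcal P(Q)$ if and only if (G1) and (G2) hold.*

*(b) $\|\alpha_n-\alpha\|\to0$ almost surely for every model in $\mathcal P(Q)$ if and only if (G1) and (G3) hold.*

*In both cases the convergence is uniform in the bandwidth: it holds for $\sup_{p_n\le p\le p_n'}\|\alpha_{n,p}-\alpha\|$ whenever $p_n\le p_n'\to0$. The conditions are already necessary for exponential regression models with $C\sim Q$.*

Convergence of a supremum means convergence of a measurable majorant. The uniformity covers every data-driven choice of $p$ in $[p_n,p_n']$. The proof is in Sections A.4 and A.5.

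Roughly, $n\Phi(r/n)$ is the expected total follow-up of the $r$ longest observed individuals. The window must hold this order of exposure with $r=1$ for weak consistency, and with $r=\log\log n$ for strong consistency.

To make the second statement precise, suppose $p_n\ge c\,\Phi(\log\log n/n)$ for large $n$. Then $\underline p_j\ge c\,\Phi(2^{-j-2}\log j)$ for large $j$. By (3), the terms in (G3) with $L=8/c$ are eventually at most $j^{-2}$. If instead $p_n=o(\Phi(\log\log n/n))$, they are eventually at least $1/j$, for every $L$.

This gives the following thresholds. Under (G1), consistency on $\mathcal P(Q)$ holds if $np_n$ is at least a positive multiple of the entry, and fails if $np_n$ is of smaller order.

| Distribution $Q$ | In probability | Almost surely |
|---|---|---|
| bounded | none beyond (G1) | $\log\log n$ |
| exponential | $\log n$ | $\log n\,\log\log n$ |
| Pareto, index $r>1$ | $n^{1/r}$ | $n^{1/r}(\log\log n)^{1-1/r}$ |

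Every $Q$ of finite mean admits a strongly consistent choice, for instance $p_n=\Phi(\log(n+1)/n)$. The next theorem explains why the window is defined by exposure, and why the choice has to involve $Q$.

**Theorem 3** *(a) Consider the ratio $N_n(B)/M_n(B)$, with $0/0=0$. Let $B$ be either $B(x,h_n)$ with $0<h_n\to0$, or the smallest ball around $x$ containing at least $r_n$ events, with $1\le r_n=o(n)$. For every such deterministic sequence there is an exponential regression model with $C=1$ in which the $L_1(\mu)$ error tends to infinity in probability along a subsequence.*

*(b) No estimator, jointly measurable in the data and in $x$, is $L_1(\mu)$-consistent in probability for all exponential regression models with $EC<\infty$.*

The first ratio in (a) is the estimator of Nielsen and Linton (1995) with a uniform kernel. The counterexamples for Theorem 3, like those for (G2) and (G3), use unbounded hazards. The proof is in Section A.6.

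## 5 Applications

### 5.1 Convergence for left-truncated and right-censored data

Let the lifetime $T$ have density $f$ and hazard $\alpha$, and be independent of the entry and censoring times $S<C$. An individual is sampled only if $S<T$. Take $Z(t)=t$, and let $M$ be Lebesgue measure on $(S,T\wedge C]$. Then $\mu(dt)=G(t)\,dt$, where
$$G(t)=\frac{P(S<t\le C)\,P(T\ge t)}{P(S<T)},\qquad \nu(dt)=\frac{P(S<t\le C)f(t)}{P(S<T)}\,dt=\alpha(t)G(t)\,dt .$$

Suppose that $C-S$ is bounded and $p_n\to0$. If $np_n\ge c\log\log n$ for some $c>0$, Theorem 2 gives
$$\int|\alpha_n-\alpha|\,G\,dt\to0\quad\text{almost surely,}$$
for every density $f$ and on the whole line. If $np_n/\log\log n\to\infty$, Theorem 1 gives almost sure convergence at almost every $t$ with $G(t)>0$. No lower bound on $G$ is needed.

### 5.2 Convergence when observation depends on the whole sample

Censoring may couple the individuals. A study may stop at the $m$-th event, or follow those whose markers resemble the markers of earlier failures. The observed data are then no longer independent.

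Let the individuals have independent filtrations $(\mathcal F^i_t)$ and satisfy (1) in their own filtrations. Let the pairs $(N^i,M^i)$ be identically distributed and satisfy (M1). Put $\mathcal F_t=\mathcal G\vee\bigvee_i\mathcal F^i_t$, where $\mathcal G$ is an independent $\sigma$-field that allows for randomization.

An *observation scheme* is any array of $\{0,1\}$-valued $(\mathcal F_t)$-predictable processes $O^{n,i}$, $i\le n$. One observes
$$\tilde N_n(A)=\sum_{i\le n}\int O^{n,i}\mathbf 1_{\{Z^i\in A\}}\,d\mathcal N^i,\qquad \tilde M_n(A)=\sum_{i\le n}\int O^{n,i}\mathbf 1_{\{Z^i\in A\}}Y^i\,dt .$$
Let $\tilde\alpha_{n,p}$ be the estimator (2) computed from $\tilde N_n$ and $\tilde M_n$. A scheme may ignore part of the marker space, so we now weight the error by the observed exposure.

**Theorem 4** *Let $p_n\le p_n'\to0$. For every observation scheme,*
$$\sup_{p_n\le p\le p_n'}\ \frac1n\int|\tilde\alpha_{n,p}-\alpha|\,d\tilde M_n\to0$$
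*in probability if $np_n\to\infty$, and almost surely if $np_n/\log n\to\infty$.*

The statement is informative when the scheme retains exposure of order $n$. The measures $\tilde M_n/n$ need not converge. We do not claim that the factor $\log n$ is necessary. The proof is in Section A.7.

### 5.3 Convergence of a fitted multi-state process in total variation

Let a process on $[0,\tau]$ have finitely many states, a fixed initial state and a finite expected number of jumps. In state $a$, it jumps to $b$ with intensity $\alpha_{ab}(Z(t))$. Here $Z(t)\in\mathbb R^d$ is a known predictable function of its past. Taking time and duration as the marker gives the inhomogeneous semi-Markov model.

State, marker and jumps are recorded on a jointly measurable random set $H\subseteq[0,\tau]$ that is independent of the process. From $n$ independent records, estimate each $\alpha_{ab}$ by (2). The estimates are bounded, so they define a non-explosive law $\Pi_n$ on paths. Let $\Pi$ be the true law.

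**Theorem 5** *Suppose $P(t\in H)\ge g>0$ on $[0,\tau]$, $p_n\to0$ and $\liminf np_n/\log\log n>0$. Then $\sup_A|\Pi_n(A)-\Pi(A)|\to0$ almost surely, where $A$ ranges over all measurable sets of paths.*

*Proof* Let $\mu_a$ and $\mu_a^0$ be the mean exposure measures of state $a$ under partial and complete observation. Independence of $H$ gives $\mu_a\ge g\mu_a^0$.

Given the data, construct a true and a fitted path by thinning the same Poisson random measures. They agree unless a Poisson point falls between the two intensities, both evaluated along the true path. Bounding this probability by the expected number of such points gives the usual compensator bound (cf. Kabanov et al 1983):
$$\sup_A|\Pi_n(A)-\Pi(A)|\le\sum_{a\ne b}\int|\alpha_{ab,n}-\alpha_{ab}|\,d\mu_a^0\le g^{-1}\sum_{a\neq b}\int|\alpha_{ab,n}-\alpha_{ab}|\,d\mu_a .$$
Theorem 2 applies with $Q=\delta_\tau$. □

Thus the probabilities of all path events are estimated consistently at once, for merely measurable intensities, even if no individual is observed on all of $[0,\tau]$.

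## References

Andersen PK, Borgan Ø, Gill RD, Keiding N (1993) Statistical Models Based on Counting Processes. Springer

Beran R (1981) Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley

Comte F, Gaïffas S, Guilloux A (2011) Adaptive estimation of the conditional intensity of marker-dependent counting processes. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 47:1171–1196

Devroye L (1982) Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 61:467–481

Devroye L, Györfi L, Krzyżak A, Lugosi G (1994) On the strong universal consistency of nearest neighbor regression function estimates. Annals of Statistics 22:1371–1385

Hewitt E, Savage LJ (1955) Symmetric measures on Cartesian products. Transactions of the American Mathematical Society 80:470–501

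Hoeffding W (1963) Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58:13–30

Jacob P, Oliveira PE (1997) Kernel estimators of general Radon–Nikodym derivatives. Statistics 30:25–46

Kabanov YM, Liptser RS, Shiryaev AN (1983) Weak and strong convergence of the distributions of counting processes. Theory of Probability and its Applications 28:303–336

Kochen S, Stone C (1964) A note on the Borel–Cantelli lemma. Illinois Journal of Mathematics 8:248–251

Kohler M, Máthé K, Pintér M (2002) Prediction from randomly right censored data. Journal of Multivariate Analysis 80:73–100

Lee DKK, Chen N, Ishwaran H (2021) Boosted nonparametric hazards with time-dependent covariates. Annals of Statistics 49:2101–2128

Mattila P (1995) Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press

McDiarmid C (1989) On the method of bounded differences. In: Surveys in Combinatorics, Cambridge University Press, 148–188

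McKeague IW, Utikal KJ (1990) Inference for a nonlinear counting process regression model. Annals of Statistics 18:1172–1187

Nielsen JP, Linton OB (1995) Kernel estimation in a nonparametric marker dependent hazard model. Annals of Statistics 23:1735–1748

Poniatowski W, Weißbach R (n.d.) Strong consistency for delta sequence ratios. Manuscript, Technische Universität Dortmund

Robbins H, Siegmund D (1972) On the law of the iterated logarithm for maxima and minima. Proceedings of the Sixth Berkeley Symposium 3:51–70

Stone CJ (1977) Consistent nonparametric regression. Annals of Statistics 5:595–645

Tanner MA (1983) A note on the variable kernel estimator of the hazard function from randomly censored data. Annals of Statistics 11:994–998

Weißbach R (2006) A general kernel functional estimator with general bandwidth – strong consistency and applications. Journal of Nonparametric Statistics 18:1–12

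## A Proofs

### A.1 Geometry and standard tools

We use two consequences of the Besicovitch covering theorem (Mattila 1995, Chapter 2). First, $\nu(B(x,r))/\mu(B(x,r))\to\alpha(x)$ as $r\downarrow0$, for $\mu$-almost every $x$. Second, for a finite measure $\lambda$, the maximal function $\lambda^*(x)=\sup_{r>0}\lambda(B(x,r))/\mu(B(x,r))$ satisfies
$$\mu\{\lambda^*>t\}\le\beta_d|\lambda|/t ,\tag{4}$$
with $\beta_d$ depending only on $d$.

We also use the inequality of McDiarmid (1989). If a function of $n$ independent variables changes by at most $b$ when one variable is changed, it exceeds its mean by $t$ with probability at most $\exp\{-2t^2/(nb^2)\}$.

Let $B^\circ_{xy}$ and $\bar B_{xy}$ be the open and closed balls with center $x$ and radius $|x-y|$. For a finite measure $\lambda$ and $s>0$ put
$$a^\lambda_s(x,y)=\frac{\mathbf 1\{\lambda(B^\circ_{xy})\le s\}}{s\vee\lambda(\bar B_{xy})}.$$
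If $y\in B_{n,p}(x)$, then $M_n(B^\circ_{xy})\le np$ and $\bar B_{xy}\subseteq B_{n,p}(x)$. Hence
$$\frac{\mathbf 1\{y\in B_{n,p}(x)\}}{np\vee M_n(B_{n,p}(x))}\le a^{M_n}_{np}(x,y).\tag{5}$$

The next lemma is Stone's (1977) cone argument, in a form that allows ties.

**Lemma 1** *There is a constant $\gamma$, depending only on $d$, such that*
$$\lambda\{x\ne y:\lambda(B^\circ_{xy})\le s\}\le(\gamma-1)s,\qquad \lambda\{x:\lambda(\bar B_{xy})\le s\}\le\gamma s,$$
$$\int a^\lambda_s(x,y)\,\lambda(dx)\le\gamma,\qquad\int a_s^\lambda(x,y)\,\lambda(dy)\le2 .$$

*Proof* Cover $\mathbb R^d\setminus\{y\}$ by $\gamma-1$ cones with vertex $y$, within each of which all angles are less than $60$ degrees. If $x,x'$ lie in one cone and $|x'-y|\le|x-y|$, the law of cosines gives $x'\in B^\circ_{xy}$. Within a cone, the points with $\lambda(B^\circ_{xy})\le s$ therefore lie in an increasing union of sectors, each of mass at most $s$. This proves the first bound. The second and third follow by treating $x=y$ separately.

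For the last bound, $\{y:\lambda(B^\circ_{xy})\le s\}$ is a closed ball around $x$, possibly $\mathbb R^d$, whose interior has mass at most $s$. The interior and the boundary each contribute at most $1$. □

### A.2 Deviations over concentric balls

**Lemma 2** *Let $\lambda$ be a finite measure and $0<\eta\le1$. Let $\Theta$ be a random measure and $D\ge0$ a random set function with $D(A')\le D(A)+\Theta(A'\setminus A)$ for $A\subseteq A'$. Suppose that, for all Borel sets $A$ and all $s>0$,*
$$P\{D(A)>\eta\lambda(A)+s\}\le Ke^{-s/K},\qquad P\{\Theta(A)>3\lambda(A)+s\}\le Ke^{-s/K}.$$
*Then for each $x$ the variable*
$$\xi(x)=\sup_{0\le r\le\infty}\big[D(B(x,r))-2\eta\lambda(B(x,r))\big]_+$$
*satisfies $P\{\xi(x)>s\}\le K'e^{-s/K'}$, where $K'$ depends only on $K$ and $\eta$.*

*Proof* For an integer $l\ge0$, consider the balls $B=B(x,r)$ with $l\le\lambda(B)<l+1$, if there are any. Let $B_l^-$ be their intersection and $B_l^+$ their union. Then $\lambda(B_l^+\setminus B_l^-)\le1$, and each such ball satisfies
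$$D(B)-2\eta\lambda(B)\le\big[D(B_l^-)-\eta\lambda(B_l^-)\big]+\Theta(B_l^+\setminus B_l^-)-\eta l .$$
Therefore $P\{\xi(x)>s+3\}\le2K\sum_{l\ge0}\exp\{-(s+\eta l)/(2K)\}$. □

Let $V^i$ be independent random measures with $|V^i|\le c$ and means $v_i$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$E\exp\{\theta V^i(A)/c\}\le\exp\{(\theta+\theta^2)v_i(A)/c\}\qquad(|\theta|\le1).$$
Taking $\theta=1$ gives
$$P\Big\{\sum_iV^i(A)>2\sum_iv_i(A)+s\Big\}\le e^{-s/c}.\tag{6}$$

Now let the $V^i$ be identically distributed with mean $v$ and partial sums $V_m$. Put $D(A)=\max_{m\le n}|V_m(A)-mv(A)|$. The choice $\theta=\pm\eta$ and the maximal inequality for nonnegative supermartingales give
$$P\{D(A)>\eta nv(A)+s\}\le2e^{-\eta s/c}.$$
Lemma 2 thus applies with $\lambda=nv$ and $\Theta=V_n+nv$. For all $m\le n$ and all balls $B$ around $x$,
$$|V_m(B)-mv(B)|\le2\eta nv(B)+\xi_n(x),\qquad P\{\xi_n(x)>s\}\le K'e^{-s/K'},\tag{7}$$
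with $K'$ depending only on $c$ and $\eta$.

### A.3 Local convergence

For independent copies of a random measure $V$ with finite mean $v$, define
$$\Delta_n^V(x)=\sup_r\frac{|V_n(B(x,r))-nv(B(x,r))|}{n\mu(B(x,r))+np_n},\qquad\Delta_n=\Delta_n^N+\Delta_n^M .$$

Suppose $\Delta_n(x)\le1/8$, $p\ge p_n$ and $R_{n,p}(x)<\infty$. The ball $B=B_{n,p}(x)$ satisfies
$$p_n\le M_n(B)/n\le\mu(B)+(\mu(B)+p_n)/8,$$
so $p_n\le2\mu(B)$. Consequently $N_n(B)$ and $M_n(B)$ differ from $n\nu(B)$ and $n\mu(B)$ by at most $3\Delta_n(x)\,n\mu(B)$. This gives
$$\Big|\alpha_{n,p}(x)-\frac{\nu(B)}{\mu(B)}\Big|\le5\Delta_n(x)\Big(1+\frac{\nu(B)}{\mu(B)}\Big).\tag{8}$$

Let $p_n'\to0$. The strong law, applied to a countable base of open sets, shows that almost surely
$$\sup_{p\le p_n'}R_{n,p}(x)\to0\quad\text{for all }x\in\operatorname{supp}\mu .\tag{9}$$

*Sufficiency in Theorem 1.* By (8), (9) and the differentiation theorem, it suffices to show $\Delta_n^V(x)\to0$ almost surely, for $V=N$ and $V=M$. By (4) we may assume $v^*(x)<\infty$. For $2^j\le n<2^{j+1}$, inequality (7) gives
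$$\Delta_n^V(x)\le4\eta v^*(x)+\frac{\xi_{2^{j+1}}(x)}{2^j\underline p_j}.$$
The last term tends to zero almost surely, by (L2) and the Borel–Cantelli lemma. Let $\eta\downarrow0$. □

### A.4 Global convergence

We prove sufficiency in Theorem 2 in five steps. Assume (G1) throughout.

*Step 1: convergence in measure.* We claim that, for $V=N$ and $V=M$,
$$\int(1\wedge\Delta_n^V)\,d\mu\to0\quad\text{almost surely.}\tag{10}$$

First let $V$ be any random measure with $|V|\le c$. By (7), $\Delta^V_n(x)\le2\eta v^*(x)+\xi_n(x)/(np_n)$. Thus $\Delta_n^V(x)\to0$ in probability for almost every $x$, and the expectation in (10) tends to zero.

Replacing one summand $V^i$ by another measure $V'$ of mass at most $c$ changes $\Delta_n^V(x)$ by at most
$$\frac1n\int\frac{(V^i+V')(dy)}{\mu(\bar B_{xy})+p_n}.$$
By Lemma 1,
$$\int\frac{\mu(dx)}{\mu(\bar B_{xy})+p_n}\le\int_0^\infty\frac{\gamma\,(u\wedge|\mu|)}{(u+p_n)^2}\,du=\gamma\log(1+|\mu|/p_n).$$
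So the integral in (10) has differences $O(\log n/n)$. McDiarmid's inequality and the Borel–Cantelli lemma prove (10) in the bounded case.

In general, split off $V''=V\mathbf 1\{|V|>c\}$, with mean $v''$. Then $\Delta_n^{V''}\le(V_n''/n+v'')^*$. By (4) and the strong law,
$$\limsup_n\mu\{\Delta_n^{V''}>t\}\le2\beta_d|v''|/t\quad\text{almost surely.}$$
Letting $c\to\infty$ proves (10).

By (8)–(10) and the differentiation theorem, for every constant $\kappa<\infty$,
$$\sup_{p_n\le p\le p_n'}\int(\kappa\wedge|\alpha_{n,p}-\alpha|)\,d\mu\to0\quad\text{almost surely.}\tag{11}$$
It remains to control the large values of the estimate.

*Step 2: deterministic windows.* Put
$$g_{n,s}(x)=\frac1n\int a_s^\mu(x,y)\,N_n(dy).$$
Given $\varepsilon>0$, let $N'$ be the restriction of $N\mathbf 1\{|N|\le c\}$ to $\{\alpha\le c\}$, with $c$ so large that $E|N-N'|\le\varepsilon$. Define $g'_{n,s}$ from $N'$.

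By Lemma 1, $g'_{n,s}(x)$ is a mean of $n$ independent variables in $[0,c/s]$, each with expectation at most $2c$. Its variance is at most $2c^2/(ns)$. For $s\ge p_n$ it follows that
$$E\int(g'_{n,s}-2c)_+\,d\mu\le c|\mu|\sqrt{2/(np_n)}\to0 .$$
Again by Lemma 1, the integral has differences at most $2\gamma c/n$. By McDiarmid's inequality it tends to zero almost surely, uniformly over the $O(\log n)$ values $s=2^lp_n\le2$, $l\ge0$.

For $s\le s'\le2s$ we have $a^\mu_s\le2a^\mu_{s'}$. Moreover, $\int(g_{n,s}-g'_{n,s})\,d\mu\le\gamma|N_n-N_n'|/n$. Hence, almost surely,
$$\limsup_n\sup_{p_n\le s\le1}\int(g_{n,s}-4c)_+\,d\mu\le\gamma\varepsilon .\tag{12}$$

*Step 3: a lower tail bound for exposure.* For every Borel set $A$ with $u=\mu(A)>0$,
$$P\{M_m(A)\le mu/4\}\le\exp\{-m\,\Phi^{-1}(u/2)/8\}.\tag{13}$$
To see this, put $w=\Phi^{-1}(u/2)$ and $b=\Phi(w)/w$. Since $q\le b$ on $[w,1)$,
$$E(M(A)-b)_+\le\int_0^1(q(z)-b)_+\,dz\le\Phi(w)=u/2 .$$
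So $M(A)\wedge b$ has mean at least $u/2$. A sum of independent variables in $[0,b]$ with total mean $z$ is at most $z/2$ with probability at most $e^{-z/(8b)}$, by Theorem 1 of Hoeffding (1963). As $u/(2b)=w$, (13) follows.

*Step 4: comparison of random and deterministic windows.* Fix $L\ge16$, an integer $m\ge2$ and a number $\underline p>0$. Call a set $A$ *deficient* if
$$\mu(A)>L\underline p\quad\text{and}\quad M_m(A)\le m\mu(A)/8 .$$

Let $m\le n\le2m$ and $p\ge\underline p$. A set that is not deficient satisfies $n\mu(A)\le L\,(np\vee M_n(A))$. If neither $B^\circ_{xy}$ nor $\bar B_{xy}$ is deficient, it follows that
$$a_{np}^{M_n}(x,y)\le\frac Ln\,a^\mu_{Lp}(x,y).$$
By (5), simultaneously for all these $n$ and $p$,
$$\alpha_{n,p}\le Lg_{n,Lp}+\rho,\qquad \rho(x)=\frac1{m\underline p}\,N_{2m}\{y:B^\circ_{xy}\text{ or }\bar B_{xy}\text{ is deficient}\}.\tag{14}$$

We bound the mean of $\int\rho\,d\mu$. Fix $i\le2m$, and choose $m-1$ indices $l\le m$ different from $i$. If $A$ is deficient, the sum of their $M^l(A)$ is at most $(m-1)\mu(A)/4$. This event is independent of $N^i$. By (13) its probability is at most $\exp\{-m\Phi^{-1}(\mu(A)/2)/16\}$.

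Put $t=m\,\Phi^{-1}(L\underline p/2)/16$. If $2^rL\underline p<\mu(A)\le2^{r+1}L\underline p$ for an integer $r\ge0$, the last probability is at most $\exp(-2^rt)$, by (3). For fixed $y$, and for each of the choices $A=B^\circ_{xy}$ and $A=\bar B_{xy}$, the points $x$ in this range have $\mu$-mass at most $\gamma2^{r+1}L\underline p$, by Lemma 1. Summing over $i$, $r$ and the two choices gives, for $t\ge1$,
$$E\int\rho\,d\mu\le8\gamma L|\nu|\sum_{r\ge0}2^re^{-2^rt}\le16\gamma L|\nu|\,e^{-t}.\tag{15}$$

*Step 5: conclusion.* Take $\kappa=4cL$, with $c$ from Step 2. We have
$$|\alpha_{n,p}-\alpha|\le(\kappa\wedge|\alpha_{n,p}-\alpha|)+(\alpha_{n,p}-\kappa)_++(\alpha-\kappa)_+ .$$
The last term has integral at most $\nu\{\alpha>c\}\le\varepsilon$. By (14), the middle term is at most $L(g_{n,Lp}-4c)_++\rho$. Apply (11) and (12), and let $\varepsilon\downarrow0$ with $L$ fixed. We obtain
$$\sup_{p_n\le p\le p_n'}\|\alpha_{n,p}-\alpha\|\le\int\rho\,d\mu+o(1)\quad\text{almost surely,}\tag{16}$$
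for any choice of $m$ and $\underline p$, depending on $n$, with $m\le n\le2m$ and $\underline p\le p_n$.

Under (G2), choose $L_0\ge1$ with $\Phi(1/n)\le L_0p_n$. Take $m=n$, $\underline p=p_n$ and $L\ge32L_0$. By (3), $t\ge L/(32L_0)$. The bound (15) is then arbitrarily small for large $L$, uniformly in $n$. With (16) this gives convergence in probability.

Under (G3), with constant $L_0\ge1$, take $L=32L_0$. For $2^j\le n<2^{j+1}$ take $m=2^j$ and $\underline p=\underline p_j$. By (3), $t\ge2^j\Phi^{-1}(L_0\underline p_j)$. The bounds (15) are summable in $j$, so $\int\rho\,d\mu\to0$ almost surely. Now (16) gives almost sure convergence. □

### A.5 Necessity of the conditions

We need a form of the test of Robbins and Siegmund (1972) for minima.

**Lemma 3** *Let $E_j$ be the event that none of the first $2^{j+1}$ terms of an independent identically distributed sequence lies in a given set $A_j$. If $\sum_jP(E_j)=\infty$, then almost surely infinitely many $E_j$ occur.*

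*Proof* Write $P(E_j)=e^{-t_j}$. For $i<j$,
$$P(E_i\cap E_j)\le P(E_i)\exp\{-t_j(1-2^{i-j})\}.$$
This is at most $eP(E_i)P(E_j)$ if $t_j\le2^{j-i}$, and at most $P(E_i)\exp(-2^{j-i-1})$ otherwise. So $S_J=\sum_{j\le J}\mathbf 1_{E_j}$ satisfies $ES_J^2\le e(ES_J)^2+O(ES_J)$. By Kochen and Stone (1964), infinitely many $E_j$ occur with probability at least $\limsup_J(ES_J)^2/ES_J^2\ge1/e$. This event is invariant under finite permutations, so its probability is one (Hewitt and Savage 1955). □

*Necessity of $p_n\to0$ in Theorems 1 and 2.* For Theorem 1, take $Q=\delta_1$ here and in the next example. Suppose $p_n\ge c>0$ along a subsequence. Let $X$ take the two values $0$ and $1$, independently of $C\sim Q$. Let $\alpha(0)=0$ and $\alpha(1)=1$, and make $P(X=1)$ so small that $\mu\{1\}<c$. Along the subsequence, the window at $1$ eventually contains both points. There, $\limsup\alpha_n(1)\le\mu\{1\}/|\mu|<1$ almost surely.

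*Necessity of $np_n\to\infty$ in Theorems 1 and 2.* Suppose $np_n\le K$ along a subsequence. Let $X$ be uniform on $(0,1)$ and independent of $C\sim Q$, and let $\alpha\equiv1$. Put $b=q(1/2)$ and $r=\lceil K/b\rceil$. If the $r$ individuals nearest to $x$ all have $T>C\ge b$, then $\alpha_n(x)=0$. This event has a positive probability that does not depend on $x$ or on $n\ge r$, which excludes pointwise consistency. Also, the bounded variable $\mu\{\alpha_n=0\}\le\|\alpha_n-\alpha\|$ does not tend to zero in probability.

*Necessity of (L2).* We may now assume (G1). Suppose the series in (L2) diverges for some $\varepsilon$. Let $X$ be uniform on $(0,1)$ and $C=1$. Let $\alpha$ be a positive constant with $\theta=P(T\le1)\le\min(\varepsilon/16,1/4)$.

Fix $x\in(0,1)$. Let $E_j$ be the event that none of the first $2^{j+1}$ individuals has an event in $B(x,2\underline p_j)$. For large $j$,
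$$P(E_j)=(1-4\theta\underline p_j)^{2^{j+1}}\ge\exp(-\varepsilon2^j\underline p_j).$$
By Lemma 3, infinitely many $E_j$ occur.

Condition on all lifetimes and on the covariates of the individuals with an event. This determines the $E_j$, and leaves the covariates of the censored individuals independent and uniform. Let $n_j$ attain the minimum $\underline p_j$. Among the first $n_j$ individuals, the number of censored ones in $B(x,2\underline p_j)$ is conditionally binomial, eventually with mean at least $2n_j\underline p_j\to\infty$. It exceeds $n_j\underline p_j$ with conditional probability tending to one. When this happens together with $E_j$, we have $\alpha_{n_j}(x)=0$. Thus almost surely $\alpha_n(x)=0$ infinitely often. This completes the proof of Theorem 1. □

*Necessity of (G2) and (G3).* Assume (G1). Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and put
$$E(n,L)=\Big\{\min_{i\le n}U_i>3\Phi^{-1}(Lp_n)\Big\}.$$

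If (G2) fails, then $p_n/\Phi(1/n)\to0$ along a subsequence. By (3), $n\Phi^{-1}(Lp_n)\to0$ along it, so $P(E(n,L))\to1$ along it for every $L$.

If (G3) fails, then for every $L$, almost surely $E(n,L)$ occurs for infinitely many $n$. This follows from Lemma 3, because for large $j$
$$\big(1-3\Phi^{-1}(L\underline p_j)\big)^{2^{j+1}}\ge\exp\{-2^j\Phi^{-1}(12L\underline p_j)\}.$$

In either case we build a model with infinitely many clusters. Each has a point with many events and little exposure. To its right lies a rarely sampled region with long follow-up, and to its left lie individuals that fill the window.

Put $\varepsilon_m=2^{-m-3}$ and $L_m=m/\varepsilon_m$ for $m\ge1$. Partition $(1/4,1/2]$ into intervals $I_m,I_m'$, both of length $\varepsilon_m$. Start with $u_1=1/4$. Given $u_m$, choose a finite set $S_m$ of sample sizes, all at least $m$, with the following properties.

1. For $n\in S_m$ we have $\Phi^{-1}(L_mp_n)\le u_m$ and $q(1/4)\le np_n\le n\varepsilon_mq(1/2)/2$.
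2. With probability at least $1-2^{-m}$, for all $n\in S_m$, each of $I_m$ and $I_m'$ contains at least $n\varepsilon_m/2$ of $U_1,\dots,U_n$.
3. With probability at least $1-2^{-m}$, the event $E(n,L_m)$ occurs for some $n\in S_m$.

Properties 1 and 2 hold once $\min S_m$ is large, by (G1) and the strong law. Property 3 can be arranged by the preceding paragraphs. If (G2) fails, we take $S_m$ to be a singleton. Put $u_{m+1}=\min_{n\in S_m}\Phi^{-1}(p_n)$. By (3), $u_{m+1}\le u_m/2$.

Define $C=q(U)$, so that $C\sim Q$, and
$$X=\begin{cases}4m+U,&U\in(u_{m+1},u_m],\\ 4m,&U\in I_m,\\ 4m-u_{m+1}U,&U\in I_m',\\ 0,&U>1/2.\end{cases}$$
Let $\alpha$ vanish except at the points $4m$, $m\ge1$. Choose $\alpha(4m)$ so large that the following holds.

4. With probability at least $1-2^{-m}$, among the first $\max S_m$ individuals, the lifetimes of those at $4m$ sum to less than $q(1/2)$.

On this event all those individuals are uncensored. Since $|N|\le1$ and $|M|\le C$, the model belongs to $\mathcal P(Q)$.

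Almost surely, the events in 2–4 occur for all large $m$. Take such an $m$, and $n\in S_m$ for which $E(n,L_m)$ occurs. Put $w=\Phi^{-1}(L_mp_n)$, and let $x=4m+u$ with $u_{m+1}<u\le w$.

The ball $B(x,u+u_{m+1})$ contains no sample point to the right of $4m$. It contains all individuals with $U_i\in I_m'$. Their positions are distinct, each has exposure at most $q(1/4)$, and together they have exposure at least $np_n$. The exposure at $4m$ is less than $np_n$. So the window at $x$ contains $4m$, and its exposure is at most $np_n+q(1/4)\le2np_n$. Therefore
$$\alpha_n(x)\ge\frac{n\varepsilon_m/2}{2np_n}=\frac{\varepsilon_m}{4p_n},\qquad\text{while }\alpha(x)=0 .$$

These points $x$ have $\mu$-mass $\Phi(w)-\Phi(u_{m+1})\ge(L_m-1)p_n\ge L_mp_n/2$. Hence $\|\alpha_n-\alpha\|\ge m/8$. It follows that $\limsup_n\|\alpha_n-\alpha\|=\infty$ almost surely. If the $S_m$ are singletons, the divergence takes place along a deterministic subsequence, which also excludes convergence in probability. This completes the proof of Theorem 2. □

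### A.6 Other windows and other estimators

*Proof of Theorem 3(a).* Let $C=1$ and $P(X=4m)=2^{-m-1}$ for $m\ge1$. For the fixed bandwidth put $r_n=1$. For the window based on events put $h_n=1$. Choose $n_m\uparrow\infty$ such that $h_{n_m}\le1$ and, with probability at least $1-1/m$, at least $r_{n_m}$ of the first $n_m$ individuals are at $4m$.

Give the point $x_m=4m+h_{n_m}$ probability $w_m=2^{-m-1}/n_m$ and hazard zero. Put the remaining probability at $0$, also with hazard zero. Choose $\alpha(4m)$ so large that, with probability at least $1-1/m$, the lifetimes at $4m$ among the first $n_m$ individuals sum to less than $w_m/m$.

With probability tending to one, these events occur and $x_m$ is not sampled. The window at $x_m$ then contains exactly the individuals at $4m$, and the ratio is at least $m/w_m$. Since $\mu\{x_m\}=w_m$, the error is at least $m$. □

*Proof of Theorem 3(b).* Suppose that $\hat\alpha_n$ is consistent in all these models. Let $P_0$ be the model with $X$ uniform on $(0,1)$, $\alpha(x)=1/x$ and $C=1$. We add one atom at a time.

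Under $P_{m-1}$, Lebesgue measure on $(0,1)$ is absolutely continuous with respect to $\mu$. Consistency and Fubini's theorem give $n_m>n_{m-1}$ and a new point $x_m\in(0,5^{-m})$ with
$$P_{m-1}\{\hat\alpha_{n_m}(x_m)>4^m\}\ge1-1/m .$$
Put $w_m=2^{-m-1}/n_m$. Under $P_m$, an individual is drawn from $P_{m-1}$ with probability $1-w_m$. Otherwise it has $X=x_m$ and $C=2^{-m}/w_m$. We redefine $\alpha(x_m)=0$.

The laws $P_m$ converge in total variation to an exponential regression model with $EC\le2$ and $\mu\{x_m\}\ge2^{-m-1}$. Its distance from $P_{m-1}$ is at most $\sum_{l\ge m}w_l\le2^{-m}/n_m$. In this model, $\|\hat\alpha_{n_m}-\alpha\|\ge2^{m-1}$ with probability at least $1-1/m-2^{-m}$. This is a contradiction. □

### A.7 Convergence under dependent observation

We prove Theorem 4. Let $\tilde B(x)$ be the window of $\tilde\alpha_{n,p}$ at $x$, with radius $\tilde R(x)$. For a signed measure $\lambda$ put
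$$\mathcal A\lambda(x)=\frac{\lambda(\tilde B(x))}{np\vee\tilde M_n(\tilde B(x))}.$$
By (5) and Lemma 1, applied to $\tilde M_n$,
$$\int\mathcal A\lambda\,d\tilde M_n\le\gamma|\lambda|\qquad\text{for every finite measure }\lambda.\tag{17}$$
Let $\tilde\Lambda_n=\alpha\tilde M_n$. Then
$$\tilde\alpha_{n,p}-\alpha=(\mathcal A\tilde\Lambda_n-\alpha)+\mathcal A(\tilde N_n-\tilde\Lambda_n).$$
All bounds below are uniform in $p\in[p_n,p_n']$.

*Step 1: the approximation term.* Choose a continuous $f\ge0$ with compact support and $\|\alpha-f\|\le\varepsilon$. By (17) and $\tilde M_n\le M_n$,
$$\frac1n\int|\mathcal A\tilde\Lambda_n-\alpha|\,d\tilde M_n\le\frac{\gamma+1}n\int|\alpha-f|\,dM_n+\frac1n\int|\mathcal A(f\tilde M_n)-f|\,d\tilde M_n .$$
The first term has almost sure limit at most $(\gamma+1)\varepsilon$. If $\omega$ is the modulus of continuity of $f$, the second is at most
$$\omega(\delta)\,|M_n|/n+(\sup f)\,\tilde M_n\{\tilde R>\delta\}/n .$$

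Cover a compact set $F$ by $J$ cells of diameter at most $\delta$. A cell containing a point with $\tilde R>\delta$ has $\tilde M_n$-mass less than $np$. Hence
$$\tilde M_n\{\tilde R>\delta\}/n\le Jp_n'+M_n(F^c)/n\to\mu(F^c)\quad\text{almost surely.}$$
Let $F\uparrow\mathbb R^d$, then $\delta\downarrow0$, then $\varepsilon\downarrow0$. The approximation term tends to zero almost surely.

*Step 2: predictable truncation.* Fix $c>0$. Retain individual $i$ only at those times $t$ at which
$$\mathcal N^i(t-)+\int_0^tY^i\alpha(Z^i)\,ds\le c .$$
This condition is predictable. Let $V^i$ be the retained part of $N^i+\alpha M^i$. The $V^i$ are independent, with $|V^i|\le c+1$ and $EV^i\le2\nu$.

Let $\zeta$ be the retained part of $\tilde N_n-\tilde\Lambda_n$. The variables $W^i=|N^i|+\int\alpha\,dM^i$ are independent, identically distributed and integrable. By (17), the discarded part contributes at most
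$$\frac\gamma n\sum_{i\le n}W^i\mathbf 1\{W^i>c\}$$
to the error. Its almost sure limit is arbitrarily small for large $c$.

*Step 3: the martingale term.* The windows are not predictable, and their centers are integrated over paths from the same sample. We handle this by revealing one path in advance.

Fix $i$, and let $\zeta^{-i}$ be $\zeta$ without the contribution of individual $i$. Enlarge the filtration to $\mathcal F_t\vee\mathcal F^i_\infty$. By independence, the other individuals keep their intensities and almost surely have no common jumps. The observation scheme remains predictable.

For a Borel set $A$, the variable $\zeta^{-i}(A)$ is thus the terminal value of a counting process minus its continuous compensator. The terminal value $\Lambda$ of that compensator is at most $\Theta(A)$, where $\Theta=\sum_{l\le n,\,l\ne i}V^l$. The exponential supermartingale of a counting process, with $e^\theta-1-\theta\le\theta^2$ for $|\theta|\le1$, gives
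$$E\big[\exp\{\theta\zeta^{-i}(A)-\theta^2\Lambda\}\mid\mathcal F^i_\infty\big]\le1 .$$
Take $\theta=\pm\eta/2$ with $0<\eta\le1$, and put $\lambda=2n\nu$. Using (6) for $\Theta$, we obtain
$$P\{|\zeta^{-i}(A)|>\eta\lambda(A)+s\mid\mathcal F^i_\infty\}\le2e^{-\eta s/4}+e^{-s/(c+1)}.$$

This bound and (6) remain valid for sets $A$ determined measurably by $\mathcal F^i_\infty$, since such sets are known at time zero in the enlarged filtration. Lemma 2 therefore applies conditionally, with $D(A)=|\zeta^{-i}(A)|$ and center $x=Z^i(t)$, for each fixed $t$. Denote the resulting supremum by $\xi^i(x)$. Then
$$P\{\xi^i(Z^i(t))>s\mid\mathcal F^i_\infty\}\le K'e^{-s/K'},\tag{18}$$
where $K'$ depends only on $c$ and $\eta$. By the definition of $\xi^i$, every ball $B$ around any point $x$ satisfies
$$|\zeta(B)|\le4\eta n\nu(B)+c+1+\xi^i(x).$$

Use this inequality on the observed exposure of individual $i$, and sum over $i$. Applying (17) to the measure $n\nu$ gives
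$$\frac1n\int|\mathcal A\zeta|\,d\tilde M_n\le4\eta\gamma|\nu|+\frac1{np_n}\cdot\frac1n\sum_{i\le n}\int_0^\infty Y^i(t)\big[c+1+\xi^i(Z^i(t))\big]\,dt .\tag{19}$$

By (18), the last term has expectation $O(1/(np_n))$. It tends to zero in probability if $np_n\to\infty$.

For almost sure convergence, write $\xi^i\le2K'\log n+(\xi^i-2K'\log n)_+$. The first part, together with $c+1$, contributes $O(\log n/(np_n))\,|M_n|/n$ to (19). This tends to zero almost surely if $np_n/\log n\to\infty$. By (18), the contribution of the second part has expectation $O(n^{-2})$, so it also tends to zero almost surely.

Finally, let $\eta\downarrow0$ and then $c\to\infty$. □
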